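# An entropy formula, up to a logarithmic factor, for the optimal D-value of constrained order-of-addition experiments

Claude

*Autonomous unpublished manuscript*

> *Abstract*: Precedence constraints limit what an order-of-addition (OofA) experiment can reveal. Under the pairwise ordering model, the largest attainable $D$-value is known for ordered groups with at most one further constraint per group. This paper determines it for arbitrary pairwise constraints, up to a logarithmic factor. On the per-parameter scale, it is the product of the best attainable marginal balance $B^*$ and an index $\tau$ computed from the graph entropy of the constraints. The error factor is $O(\log(e/B^*))$, which is $O(\log m)$ for $m$ components. For series-parallel constraints, interval orders and partial orders of bounded dimension, $\tau$ alone gives the optimal value up to a constant. The lower bound comes from a construction that turns any well-balanced design, even a two-run design, into one attaining the formula to this accuracy. For any number of long parallel sequences of equal length, a second construction has asymptotic $D$-efficiency above 97%, whereas the efficiency of the full design is exponentially small.

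## 1 Introduction

An order-of-addition (OofA) experiment studies how a response depends on the order of $m$ components. Its standard model is the pairwise ordering (PWO) model of Van Nostrand (1995). When all orders are feasible, Peng et al. (2019) proved that the full design is optimal and found the determinant of its moment matrix. This value is the benchmark for the fractional and exact designs of Voelkel (2019), Chen et al. (2020), Schoen and Mee (2023) and Georgiou et al. (2026), among others.

In scheduling and survey design, some components must precede others. Chen et al. (2025) considered groups of components in a fixed order, with at most one further constraint inside each group. They showed that the full design remains $D$-optimal, and that the further constraints do not change its $D$-value. They also observed that the full design is not optimal under the two constraints $1\to2$ and $3\to4$. Zheng and Rios (2024) treated ordered groups under a transition-effect model, and Rios and Lin (2025) gave numerical design algorithms for general constraints. We know of no published formula, exact or approximate, for the optimal $D$-value under general constraints.

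The constraints of Chen et al. (2025) therefore cost no information per parameter. Which constraints do, and how much? Two sources of loss are apparent. It may be impossible to run most pairs in both orders with comparable frequency. In addition, PWO factors that compare one component with successive members of a sequence are nearly collinear.

This paper shows that, up to a logarithmic factor, these are the only two losses and they multiply (Theorem 2). The first is a problem about first moments alone. The second does not depend on the design and has an explicit expression in terms of graph entropy (Körner, 1973). Kahn and Kim (1995) used this entropy for sorting under partial information, and we use its interval form from Cardinal et al. (2013). What is new here is its connection with the moment matrix.

The result supplies a benchmark and a design that require no list of the feasible orders when the constraints are, for example, series-parallel. The full design cannot play either role, because its efficiency can be exponentially small (Theorem 4).

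Section 2 introduces the model and the two indices. Section 3 gives the formula for the optimal $D$-value. Section 4 presents the constructions, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and indices for pairwise constrained OofA experiments

### 2.1 Preliminaries

Write $a\to b$ if component $a$ must precede component $b$, directly or by transitivity. This defines a partial order $P$ on $\{1,\ldots,m\}$, labeled so that $a\to b$ implies $a<b$. A *chain* is a set $a_1\to\cdots\to a_k$. Two distinct components form a *free pair* if neither must precede the other.

Let $\mathcal F$ be the set of free pairs, and assume $p=|\mathcal F|\ge1$. Let $F(a)$ be the set of components that form a free pair with $a$, and put $d_a=|F(a)|$. Then $\sum_a d_a=2p$.

For a feasible order $\boldsymbol\pi$, let $I_{ab}(\boldsymbol\pi)$ be $1$ if $a$ precedes $b$ and $-1$ otherwise. Following Section 6 of Chen et al. (2025), the model is
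$$
y=\beta_0+\sum_{\{a,b\}\in\mathcal F,\ a<b}\beta_{ab}I_{ab}(\boldsymbol\pi)+\epsilon. \tag{1}
$$
A design $\xi$ is a probability measure on the feasible orders. Its moment matrix $M(\xi)$ has the same determinant as the covariance matrix $\Sigma(\xi)$ of the $p$ factors. Define
$$
\Psi(\xi)=\{\det M(\xi)\}^{1/p},\qquad \Psi^*=\max_\xi\Psi(\xi),\qquad D_{\rm eff}(\xi)=\Psi(\xi)/\Psi^*.
$$
Without constraints, $\Psi^*=(m+1)^{2/m}/3$. Throughout, $\operatorname{GM}$ denotes the geometric mean over the free pairs, and logarithms are natural.

### 2.2 The balance of a design

The variance of $I_{ab}$ is $v_{ab}(\xi)=4h(1-h)$, where $h$ is the proportion of runs in which $a$ precedes $b$. Define the *balance* of $\xi$, and the best balance, by
$$
B(\xi)=\operatorname{GM}\,v_{ab}(\xi),\qquad B^*=\max_\xi B(\xi)\le1 .
$$
Hadamard's inequality gives $\Psi(\xi)\le B(\xi)$. Balance alone does not ensure estimability: an order and its reverse have balance one.

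The *dimension* of $P$ is the least number $q$ of feasible orders in which every free pair appears both ways (Dushnik and Miller, 1941). It is at most the number of chains needed to cover the components (Dilworth, 1950), so $q\le m$. Equal weights on these $q$ orders give
$$
B^*\ge4(q-1)/q^2\ge2/q. \tag{2}
$$

Two common classes are well balanced.

* *Series-parallel constraints* are built from single components by repeatedly placing one part before another, or leaving two parts unrelated. They include rooted forests and both models of Chen et al. (2025). Listing unrelated parts from left to right, and then from right to left, shows that $q=2$ and $B^*=1$.
* *Interval orders* arise when each component has a time window, and $a\to b$ means that the window of $a$ ends before that of $b$ begins. Take the endpoints to be distinct and sort by an independently chosen random endpoint of each window. Every free pair then appears each way with probability at least $1/4$ (see Brightwell and Scheinerman, 1992), so $B^*\ge3/4$.

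### 2.3 The entropy index

Let $s_1,\ldots,s_m>0$ be the unique solution of
$$
\text{maximize }\sum_a\log s_a\quad\text{subject to }\sum_{a\in K}s_a\le m\ \text{ for every chain }K. \tag{3}
$$
The maximum, divided by $m$, is the entropy of the graph of free pairs. Let $x_a$ be the largest sum of $s$ over a chain of predecessors of $a$, with $x_a=0$ if there is none, and put $J_a=[x_a,x_a+s_a)$. In terms of the endpoints of these intervals, (3) is a convex program with $2m$ variables and $O(m^2)$ linear constraints. It can thus be solved to any fixed precision in polynomial time (Cardinal et al., 2013).

Define the *entropy index* $\tau$ by
$$
w_{ab}=d_a+d_b+1,\qquad \tau_{ab}=\frac{s_as_b}{(s_a+s_b)\,w_{ab}},\qquad \tau=\operatorname{GM}\,\tau_{ab}. \tag{4}
$$
One may read $s_a$ as the distance that $a$ can move independently of the other components, and $w_{ab}$ as the range over which $a$ and $b$ can move relative to each other.

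For series-parallel constraints, no optimization is needed. Suppose that two parts have sizes $m_1$ and $m_2$. If they are unrelated, (3) separates, and the values $s_a$ of part $i$ are multiplied by $(m_1+m_2)/m_i$. If one part precedes the other, the values are unchanged, because $m_1\log t+m_2\log(m_1+m_2-t)$ is largest at $t=m_1$.

**Example 1.** Under ordered groups $G_1\to\cdots\to G_{n_G}$, a component of $G_g$ has $s_a=|G_g|$ and $d_a=|G_g|-1$. Hence $1/4<\tau\le1/3$.

**Example 2.** Suppose that the components form $k\ge2$ unrelated chains of lengths $n_1,\ldots,n_k$, such as threads of follow-up questions in a survey. We call them *parallel sequences*. In sequence $i$, $s_a=m/n_i$ and $d_a=m-n_i$. For a pair from sequences $i$ and $j$,
$$
\tau_{ab}=\frac{m}{(n_i+n_j)(2m-n_i-n_j+1)},
$$
which lies between $1/\{2(n_i+n_j)\}$ and $1/(n_i+n_j)$.

## 3 The optimal D-value

Put $\Lambda(x)=\log(e/x)$ for $0<x\le1$. The first theorem applies to every design.

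**Theorem 1.** *Under Model (1) with arbitrary pairwise constraints, every design $\xi$ with $B=B(\xi)>0$ satisfies*
$$
\Psi(\xi)\le\frac{48}{\alpha}\,\tau B^{1-\alpha}\qquad\text{for all }0<\alpha\le1 .
$$
*In particular, $\Psi(\xi)\le48\tau$ and $\Psi(\xi)\le131\,\tau B\Lambda(B)$.*

The ratio $\Psi(\xi)/B(\xi)$ is the normalized determinant of the correlation matrix of the PWO factors. Theorem 1 therefore shows that a certain amount of collinearity is forced by the constraints. Construction 1 below incurs little more than this amount, which leads to the main result.

**Theorem 2.** *Under Model (1) with arbitrary pairwise constraints,*
$$
\frac{\tau B^*}{131\,\Lambda(B^*)}\ \le\ \Psi^*\ \le\ 131\,\Lambda(B^*)\,\tau B^* .
$$
*Here $\Lambda(B^*)\le\log(2q)\le\log(2m)$, where $q$ is the dimension of the constraints.*

The next statements follow from Theorems 1 and 2 and the bounds of Section 2.2.

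**Corollary 1.** *Under Model (1):*

*(i) For constraints of dimension two, including all series-parallel constraints, $\tau/131\le\Psi^*\le48\tau$.*

*(ii) The ratio $\Psi^*/\tau$ lies between two positive constants over all interval orders, and over all constraints of any fixed dimension.*

*(iii) Over any family of constraints, $\Psi^*$ is bounded away from zero if and only if both $\tau$ and $B^*$ are.*

For parallel sequences of common length $n$, Example 2 now shows that $\Psi^*$ is of order $1/n$, however many sequences there are. In the following example, both losses occur together.

**Example 3.** Let $n=2^r-1\ge3$. For each nonzero $u\in\mathbb F_2^r$, take two chains $X_u$ and $Y_u$ of length $\ell$. Require $X_u$ to precede $Y_v$ whenever $u\cdot v=1$.

The bipartite graph of these requirements is regular, so it has a perfect matching. The components therefore split into $n$ chains of the maximum length $2\ell$, and (3) gives $s_a=n$. Since $d_a=3\ell(n-1)/2$, the index $\tau$ is of order $1/\ell$.

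One third of the free pairs join an $X$-chain to a $Y$-chain. Fix one position in the $X$-chains and one in the $Y$-chains, and consider only these $2n$ components. Any $i$ distinct vectors are orthogonal to at most $(n+1)/i$ common vectors. Hence the $i$th $Y$-component in a run is followed by at most $(n+1)/i$ $X$-components. These pairs thus have average reversal probability $O(n^{-1}\log n)$, and $B^*=O\{(n^{-1}\log n)^{1/3}\}$.

Conversely, choose $v$ at random. Run the chains that must precede $Y_v$, then $Y_v$, then the other $X$-chains, and then the other $Y$-chains, with the chains in each class in random order. This design has balance $\{4(n-1)/n^2\}^{1/3}$. Theorem 2 gives $\Psi^*=n^{-1/3+o(1)}/\ell$ as $n\to\infty$, uniformly in $\ell$.

## 4 Construction of efficient designs

### 4.1 Construction under arbitrary constraints

The construction starts from a seed design, which may be singular. Each component receives an independent random time in its interval $J_a$, and the times are then pushed toward a run of the seed.

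**Construction 1.**

*Step 1.* Input the constraints and a design $\eta$ with $B(\eta)>0$. Compute the intervals $J_a$, and set $\alpha=1/\{8\Lambda(B(\eta))\}$.

*Step 2.* Draw an order from $\eta$, and let $L_a\in\{1,\ldots,m\}$ be the position of $a$ in it.

*Step 3.* Independently draw $\delta>0$ with density $\alpha(1+\delta)^{-1-\alpha}$, and draw each $t_a$ independently and uniformly from $J_a$.

*Step 4.* Output the components in increasing order of $T_a=t_a+\delta L_a$. Denote the distribution of the output by $\xi_\eta$.

If $a\to b$, then $t_a<t_b$ and $L_a<L_b$, so the output is feasible.

**Theorem 3.** *Under Model (1) with arbitrary pairwise constraints, let $B=B(\eta)>0$. Then*
$$
\Psi(\xi_\eta)\ge\frac{\tau B}{131\,\Lambda(B)} .
$$
*Consequently,*
$$
D_{\rm eff}(\xi_\eta)\ge\max\left\{\frac{B}{6300\,\Lambda(B)},\ \frac{B/B^*}{\{131\,\Lambda(B)\}^2}\right\}.
$$

By the second bound, $D$-optimal design reduces, up to logarithmic factors, to balancing the pairwise frequencies. By the first, the seeds of Section 2.2 give efficiency at least an absolute constant for all series-parallel constraints and interval orders. For dimension $q$, they give efficiency at least a constant times $1/(q\log q)$.

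**Example 4.** For $1\to2$ and $3\to4$, we have $J_1=J_3=[0,2)$ and $J_2=J_4=[2,4)$. The seed with equal weights on $(1,2,3,4)$ and $(3,4,1,2)$ has balance one. Suppose that Step 2 selects $(1,2,3,4)$, and Step 3 gives $\delta=0.6$ and $t=(1.2,2.5,0.4,3.1)$. Then $T=(1.8,3.7,2.2,5.5)$, and the run is $(1,3,2,4)$.

### 4.2 Construction for parallel sequences

The constants above are crude. For $k$ parallel sequences of common length $n$, which generalize Example 4, they can be made nearly sharp.

**Construction 2.**

*Step 1.* Input $k$ and $n$. Set $\nu=\pi^2/4-2$ and $\lambda_i=\sqrt{i(n-i)}$ for $1\le i<n$.

*Step 2.* Independently for each sequence, draw $T_1\sim N(0,\nu)$ and independent exponential gaps $T_{i+1}-T_i$ with rates $\lambda_i$. Give the $i$th component of the sequence the time $T_i$.

*Step 3.* Output all $kn$ components in order of time. Denote the distribution of the output by $\xi_S$.

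**Theorem 4.** *Consider Model (1) for $k$ parallel sequences of length $n$. As $n\to\infty$, uniformly in $k\ge2$,*
$$
1.301-o(1)\le n\Psi(\xi_S)\le n\Psi^*\le1.337+o(1).
$$
*Hence $D_{\rm eff}(\xi_S)>0.97$ for all sufficiently large $n$ and all $k\ge 2$. The full design $\xi_0$ satisfies*
$$
D_{\rm eff}(\xi_0)\le(2/e)^{2n/3-O(\log n)} .
$$

The full design fails because it almost never lets one sequence run far ahead of another. For $k=2$, the runs are lattice paths. Cesa-Bianchi and Lugosi (2012) noted the weakness of uniformly sampled paths in bandit problems, and Hallak and Mannor (2012) studied sampling paths by independent choices at the vertices. Construction 2 has to serve all $\binom k2$ pairs of sequences at once.

### 4.3 Fractional designs

A classical averaging argument carries these results over to small run sizes.

**Proposition 1.** *For every design $\xi$ and every $N\ge p+1$, there is an $N$-run design $\xi_N$, with replication allowed, such that*
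$$
\Psi(\xi_N)\ge\max\{e^{-1},\,1-p/N\}\,\Psi(\xi).
$$

Theorem 2 therefore holds for the best exact design of every run size $N\ge p+1$, with the lower bound divided by $e$.

## 5 Concluding remarks

Under arbitrary pairwise constraints, the optimal per-parameter $D$-value is $\tau B^*$ up to a factor $O(\log(e/B^*))$. The index $\tau$ is efficiently computable, and Construction 1 converts balance into information at this rate. For long parallel sequences of equal length, the optimal value and an explicit design are determined within 3%.

Several questions remain. We do not know whether the logarithm is necessary on either side of Theorem 2. The general constants establish orders of magnitude but are too weak to certify a particular small design. We give no efficient method for computing $B^*$ under arbitrary constraints. It would also be useful to find corresponding results for the $A$- and $G$-criteria.

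## References

Brightwell, G. R. and Scheinerman, E. R. (1992). Fractional dimension of partial orders. *Order* 9, 139–158.

Cardinal, J., Fiorini, S., Joret, G., Jungers, R. M. and Munro, J. I. (2013). Sorting under partial information (without the ellipsoid algorithm). *Combinatorica* 33, 655–697.

Cesa-Bianchi, N. and Lugosi, G. (2012). Combinatorial bandits. *J. Comput. System Sci.* 78, 1404–1422.

Chen, J., Lin, D. K. J., Rios, N. and Zhang, X. (2025). Modeling and designs for constrained order-of-addition experiments. arXiv:2501.06559.

Chen, J., Mukerjee, R. and Lin, D. K. J. (2020). Construction of optimal fractional order-of-addition designs via block designs. *Statist. Probab. Lett.* 161, 108728.

Csiszár, I., Körner, J., Lovász, L., Marton, K. and Simonyi, G. (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* 10, 27–40.

Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 161–166.

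Dushnik, B. and Miller, E. W. (1941). Partially ordered sets. *Amer. J. Math.* 63, 600–610.

Georgiou, S. D., Evangelaras, H. and Stylianou, S. (2026). Exact optimality and foldover designs in order-of-addition experiments. arXiv:2611.08793.

Hallak, A. and Mannor, S. (2012). How to sample if you must: on optimal functional sampling. arXiv:1208.2417.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Kahn, J. and Kim, J. H. (1995). Entropy and sorting. *J. Comput. System Sci.* 51, 390–399.

Körner, J. (1973). Coding of an information source having ambiguous alphabet and the entropy of graphs. *Trans. 6th Prague Conf. Information Theory*, 411–425.

Peng, J., Mukerjee, R. and Lin, D. K. J. (2019). Design of order-of-addition experiments. *Biometrika* 106, 683–694.

Rios, N. and Lin, D. K. J. (2025). Graphical methods for order-of-addition experiments. *J. R. Stat. Soc. Ser. B* 87.

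Schoen, E. D. and Mee, R. W. (2023). Order-of-addition orthogonal arrays to study the effect of treatment ordering. *Ann. Statist.* 51, 1877–1894.

Van Nostrand, R. C. (1995). Design of experiments where the order of addition is important. *ASA Proc. Section on Physical and Engineering Sciences*, 155–160.

Voelkel, J. G. (2019). The design of order-of-addition experiments. *J. Qual. Technol.* 51, 230–241.

Zheng, J. and Rios, N. (2024). Exact designs for order-of-addition experiments under a transition-effect model. arXiv:2411.03504.

## Appendix

The first lemma collects standard consequences of entropy duality (Csiszár et al., 1990; Cardinal et al., 2013). Let $l_a$ be the number of predecessors of $a$.

**Lemma 1.**

*(i) Each $J_a$ lies in $[0,m)$, and $J_a$ is entirely to the left of $J_b$ if $a\to b$.*

*(ii) There is a random chain $K$ with $\Pr(a\in K)=1/s_a$, whose intervals always partition $[0,m)$.*

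*(iii) $\sum_a s_a^{-1}\mathbf 1\{t\in J_a\}=1$ for every $t\in[0,m)$.*

*(iv) $J_a\subseteq[l_a,\ l_a+d_a+1]$.*

*Proof.* Part (i) follows from the definition of $x_a$.

The optimality conditions for (3) give nonnegative multipliers, supported on chains with $\sum_{a\in K}s_a=m$, whose sum over the chains containing $a$ is $1/s_a$. Multiplying by $s_a$ and summing over $a$ shows that the multipliers sum to one. This proves (ii).

Each $t$ lies in exactly one interval of $K$, and taking expectations gives (iii).

Integrating (iii) over $[0,x_a)$, which contains the intervals of all predecessors of $a$, gives $x_a\ge l_a$. Likewise, $m-x_a-s_a$ is at least the number $m-1-l_a-d_a$ of successors. This proves (iv). ∎

The next covering estimate is the main combinatorial step. A maximum over the empty set is taken to be zero.

**Lemma 2.** *The random chain of Lemma 1 satisfies*
$$
E\sum_b\ \max_{a\in K\cap F(b)}w_{ab}\le12p .
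$$

*Proof.* Fix $K$, and let $a(t)$ be its member whose interval contains $t$. Let $\mathcal S$ be the set of ordered pairs $(b,c)$, possibly with $b=c$, such that $b,c\in F(a)$ for some $a\in K$. Then
$$
\sum_b\max_{a\in K\cap F(b)}d_a\le|\mathcal S| .
$$

We claim that if $(b,c)\in\mathcal S$, $u\in J_b$ and $v\in J_c$, then $a'=a((u+v)/2)$ belongs to $F(b)\cup F(c)$. By symmetry, assume $u\le v$. Take $a\in K$ with $b,c\in F(a)$. The case $a'=a$ is clear.

Suppose that $a\to a'$. Neither $a'=c$ nor $a'\to c$ is possible, since either would give $a\to c$. Also, $c\to a'$ is impossible by Lemma 1(i), since $(u+v)/2\le v$. Thus $a'\in F(c)$. If $a'\to a$, the mirror argument gives $a'\in F(b)$. This proves the claim.

Now average over uniform $u\in J_b$ and $v\in J_c$, sum over $(b,c)$, and apply Lemma 1(iii) to the sum over $c$:
$$
\begin{aligned}
|\mathcal S|&\le2\sum_b\frac1{s_b}\int_{J_b}\int_0^m\mathbf 1\Big\{a\Big(\frac{u+v}2\Big)\in F(b)\Big\}\,dv\,du\\
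&\le4\sum_b\sum_{a\in K\cap F(b)}s_a=4\sum_{a\in K}s_ad_a .
\end{aligned}
$$
By Lemma 1(ii), the last expression has expectation $4\sum_ad_a=8p$. The remaining part $d_b+1$ of $w_{ab}$ contributes at most $\sum_b2d_b=4p$. ∎

*Proof of Theorem 1.* We may assume $\det M(\xi)>0$. List the free pairs in decreasing order of $|a-b|$. Let $V_{ab}$ be the residual variance of $I_{ab}$ after linear regression on the constant and the earlier factors. Then $\Psi(\xi)=\operatorname{GM}V_{ab}$. Put $W_{ab}=V_{ab}v_{ab}^{\alpha-1}$. We first show that, for every component $b$ and every chain $K$,
$$
\sum_{a\in K\cap F(b)}W_{ab}\le4/\alpha. \tag{5}
$$

Write $K\cap F(b)$ as $a_1\to\cdots\to a_k$. Let $X_i$ indicate that $a_i$ precedes $b$, and put $X_0=1$, $X_{k+1}=0$ and $h_i=EX_i$. In every run, $X_0\ge X_1\ge\cdots\ge X_{k+1}$.

If $a_i>b$, then $X_{i+1}$ is constant or corresponds to an earlier pair in the list. Since $X_{i+1}$ is binary, conditional expectation given it is a linear regression. Hence
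$$
V_{a_ib}\le4E\operatorname{Var}(X_i\mid X_{i+1})=\frac{4(h_i-h_{i+1})(1-h_i)}{1-h_{i+1}} .
$$
If $a_i<b$, conditioning on $X_{i-1}$ gives $V_{a_ib}\le4(h_{i-1}-h_i)h_i/h_{i-1}$.

Let $[x,y]$ be $[h_{i+1},h_i]$ in the first case and $[h_i,h_{i-1}]$ in the second, and put $Q=4y(1-x)$. Both bounds read $V_{a_ib}\le4(y-x)v_{a_ib}/Q$. Moreover, $Q\ge4u(1-u)$ for all $u\in[x,y]$, and in particular $Q\ge v_{a_ib}$. Therefore
$$
W_{a_ib}\le4(y-x)Q^{\alpha-1}\le4\int_x^y\{4u(1-u)\}^{\alpha-1}du .
$$
The indices with $a_i<b$ come before those with $a_i>b$, so these $k$ intervals have disjoint interiors. Inequality (5) follows from
$$
\int_0^1\{4u(1-u)\}^{\alpha-1}du=\int_0^1(1-z^2)^{\alpha-1}dz\le\int_0^1(1-z)^{\alpha-1}dz=\frac1\alpha .
$$

Now let $K$ be the random chain of Lemma 1. By (4), (5) and Lemma 2,
$$
\sum_{\{a,b\}\in\mathcal F}\frac{W_{ab}}{\tau_{ab}}
=\sum_b\sum_{a\in F(b)}\frac{W_{ab}w_{ab}}{s_a}
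=E\sum_b\sum_{a\in K\cap F(b)}W_{ab}w_{ab}\le\frac{48p}{\alpha}.
$$
The arithmetic–geometric mean inequality gives $\Psi(\xi)B^{\alpha-1}/\tau\le48/\alpha$. The two special cases are $\alpha=1$ and $\alpha=1/\Lambda(B)$. In the latter, $B^{-\alpha}\le e$ and $48e<131$. ∎

*Proof of Theorem 2.* The function $x\Lambda(x)$ increases on $(0,1]$, so Theorem 1 gives the upper bound. Theorem 3, proved next, gives the lower bound when $\eta$ maximizes the balance. The bounds on $\Lambda(B^*)$ follow from (2). ∎

*Proof of Theorem 3.* Given $(L,\delta)$, the times $T_a$ are independent. With all expectations conditional on $(L,\delta)$, let
$$
\tilde I_{ab}=I_{ab}-E(I_{ab}\mid T_a)-E(I_{ab}\mid T_b)+EI_{ab}
$$
be the interaction term in the decomposition of Hoeffding (1948). These terms are orthogonal to each other and to all functions of a single $T_a$. A variance is at least the mean of a conditional variance, so
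$$
\Sigma(\xi_\eta)\succeq\operatorname{diag}(\gamma_{ab}),\qquad\Psi(\xi_\eta)\ge\operatorname{GM}\gamma_{ab}, \tag{6}
$$
where $\gamma_{ab}$ is the unconditional mean of $\tilde I_{ab}^2$.

Take independent copies $t_a',t_b'$ of $t_a,t_b$, and form $T_a',T_b'$ with the same $(L,\delta)$. Regarding $I_{ab}$ as a function of two times, consider
$$
I_{ab}(T_a,T_b)-I_{ab}(T_a',T_b)-I_{ab}(T_a,T_b')+I_{ab}(T_a',T_b').
$$
The main effects cancel, so its second moment is $4\gamma_{ab}$. It equals $\pm2$ if exactly one of $T_b,T_b'$ lies between $T_a$ and $T_a'$, and it is zero otherwise. Thus $\gamma_{ab}$ is the probability of this event.

Fix $t_a,t_a',t_b,t_b'$, and put $g=L_a-L_b$. The event occurs when $\delta g$ lies in a set $A$ that is the symmetric difference of two intervals of length $|t_a-t_a'|$, offset by $|t_b-t_b'|$. Its length is $|A|=2\min\{|t_a-t_a'|,|t_b-t_b'|\}$. Hence
$$
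E|A|=2\int_0^\infty\Big(1-\frac u{s_a}\Big)_+^2\Big(1-\frac u{s_b}\Big)_+^2du
\ge2\int_0^\infty\Big(1-\frac u{s_a}-\frac u{s_b}\Big)_+^2du=\frac23\,\frac{s_as_b}{s_a+s_b}. \tag{7}
$$

We next bound the density of $\delta g$ on $A$. Every $z\in A$ is a point of $J_b$ minus a point of $J_a$. Lemma 1(iv) gives $z\le l_b+d_b+1-l_a$. Feasibility of $L$ gives $g\le l_a+d_a-l_b$. Thus $g+z\le w_{ab}$, and by symmetry $|g|+|z|\le w_{ab}$ whenever $g$ and $z$ have the same sign. With $\rho=|g|/w_{ab}$, the density of $\delta g$ at a nonzero $z\in A$ is
$$
\alpha E\left[\mathbf 1\{gz>0\}\frac{|g|^\alpha}{(|g|+|z|)^{1+\alpha}}\right]\ge\frac{\alpha}{w_{ab}}E\big[\mathbf 1\{gz>0\}\rho^\alpha\big].
$$

Put $R_{ab}=E\rho^{-1/2}$. Each sign of $g$ has probability at least $v_{ab}(\eta)/4$. Hölder's inequality, with exponents $1+2\alpha$ and $(1+2\alpha)/(2\alpha)$, gives
$$
E\big[\mathbf 1\{gz>0\}\rho^\alpha\big]\ge\{v_{ab}(\eta)/4\}^{1+2\alpha}R_{ab}^{-2\alpha}.
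$$
Since $\delta g$ is independent of $A$, these bounds and (7) yield
$$
\gamma_{ab}\ge\tfrac23\,\alpha\,\tau_{ab}\{v_{ab}(\eta)/4\}^{1+2\alpha}R_{ab}^{-2\alpha}. \tag{8}
$$

It remains to bound $R_{ab}$ on average. Fix $L$, and assign each free pair to a member $a$ with the larger value of $d_a$. At most $d_a$ pairs are assigned to $a$. They all have $w_{ab}\le3d_a$, and the $j$th smallest value of $|g|$ among them is at least $j/2$. Their values of $\rho^{-1/2}$ therefore sum to at most
$$
\sum_{j=1}^{d_a}\sqrt{6d_a/j}\le2\sqrt6\,d_a .
$$
Summing over $a$ and taking expectations gives $\operatorname{GM}R_{ab}\le p^{-1}\sum R_{ab}\le4\sqrt6$. By (6) and (8),
$$
\Psi(\xi_\eta)\ge\frac\alpha6\,\tau B\left(\frac{B^2}{1536}\right)^{\alpha}\ge\frac{\tau B}{48e\,\Lambda(B)},
$$
because $\log(1536/B^2)\le8\Lambda(B)=1/\alpha$. The efficiency bounds follow from Theorem 1 and $\Lambda(B^*)\le\Lambda(B)$. ∎

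*Proof of Theorem 4.* Below, $c$ and $C$ denote positive absolute constants. Consider two of the sequences. Let $X_{ij}$ indicate that component $i$ of the first precedes component $j$ of the second, with $X_{0j}=1$ and $X_{i0}=0$.

A run determines a lattice path from $(0,0)$ to $(n,n)$. For $0\le i,j<n$, the steps from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$ have indicators
$$
H_{ij}=X_{i+1,j+1}-X_{i+1,j},\qquad H'_{ij}=X_{i,j+1}-X_{i+1,j+1}.
$$
Let $\mu_{ij}$ and $\mu'_{ij}$ be their means, which are positive in a nonsingular design. With $\theta_{ij}=\mu_{ij}/(\mu_{ij}+\mu'_{ij})$, define
$$
Z_{ij}=(1-\theta_{ij})H_{ij}-\theta_{ij}H'_{ij}
=X_{i+1,j+1}-(1-\theta_{ij})X_{i+1,j}-\theta_{ij}X_{i,j+1}. \tag{9}
$$
This variable has mean zero and variance $\omega_{ij}=\mu_{ij}\mu'_{ij}/(\mu_{ij}+\mu'_{ij})$. The affine map from $X=(X_{ij})_{1\le i,j\le n}$ to $Z$ is unit triangular. Hadamard's inequality gives
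$$
\det\operatorname{Cov}(X)\le\prod_{0\le i,j<n}\omega_{ij}. \tag{10}
$$
By Fischer's inequality, $\Psi(\xi)$ is at most the geometric mean of $4\{\det\operatorname{Cov}(X)\}^{1/n^2}$ over the pairs of sequences. Upper bounds for two sequences therefore hold for every $k$.

*The full design.* Its restriction to two sequences is uniform, so
$$
\omega_{ij}\le\mu_{ij}+\mu'_{ij}=\binom{i+j}{i}\binom{2n-i-j}{n-i}\Big/\binom{2n}{n}.
$$
The integral of $(x+y)\log(x+y)-x\log x-y\log y$ over the unit square is $(4\log2-1)/3$. By Stirling's formula, the average logarithm of the right side is
$$
n\{2(4\log2-1)/3-2\log2\}+O(\log n)=\tfrac23n\log(2/e)+O(\log n).
$$
Corollary 1 gives $\Psi^*\ge c/n$, which proves the statement about $\xi_0$.

*The upper bound on $\Psi^*$.* Let $\Phi$ be the standard normal distribution function, and put
$$
\varphi(x,y)=\Phi\big[\{\Phi^{-1}(x)+\Phi^{-1}(y)\}/\sqrt2\big].
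$$
Place the vertex $(i,j)$ at $(i+1,j+1)/(n+2)$. Let $\Delta_{ij}$ and $\Delta'_{ij}$ be the increments of $\varphi$ along its two outgoing steps. The increments along a path are positive and sum to at most one. The Cauchy–Schwarz inequality therefore gives
$$
\sum_{i,j}\omega_{ij}\Big(\sqrt{\Delta_{ij}}+\sqrt{\Delta'_{ij}}\Big)^2\le\sum_{i,j}(\mu_{ij}\Delta_{ij}+\mu'_{ij}\Delta'_{ij})\le1 .
$$
Apply the arithmetic–geometric mean inequality and (10). The logarithms of the partial derivatives $\varphi_x,\varphi_y$ are bounded in absolute value by $C|\log\{x(1-x)y(1-y)\}|$, so the resulting Riemann sums converge. Thus
$$
n\Psi^*\le4e^{-\mathcal J}+o(1),\qquad \mathcal J=\int_0^1\!\!\int_0^12\log\big(\sqrt{\varphi_x}+\sqrt{\varphi_y}\big)\,dx\,dy .
$$

For uniform $(x,y)$, the variables $W_1=\Phi^{-1}(x)$ and $W_2=\Phi^{-1}(y)$ are independent standard normals, and
$$
\log\varphi_x=\tfrac12W_1^2-\tfrac14(W_1+W_2)^2-\tfrac12\log2 .
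$$
Hence $\mathcal J=\tfrac32\log2+2E\log\cosh Y$, where $Y=(W_1^2-W_2^2)/8$. We have $EY^2=1/16$, $EY^4=9/256$ and $\log\cosh y\ge y^2/2-y^4/12$. It follows that
$$
4e^{-\mathcal J}\le\sqrt2\,e^{-29/512}<1.337 .
$$

*The lower bound for $\xi_S$.* Let $T$ and $T'$ be the time vectors of two sequences. Let $\Gamma$ be the covariance matrix of the interaction term $X-E(X\mid T)-E(X\mid T')+EX$. The sequences are independent, so the argument for (6) gives, for every $k$,
$$
\Psi(\xi_S)\ge4(\det\Gamma)^{1/n^2}. \tag{11}
$$

For $1\le i,j<n$, the memoryless property shows that, given the path up to $(i,j)$, the next step goes to $(i+1,j)$ with probability $\theta_{ij}=\lambda_i/(\lambda_i+\lambda_j)$. The corresponding $Z_{ij}$ are therefore uncorrelated.

Put $S_i=T_i-T_1$ and $S'_j=T'_j-T'_1$, and let $f$ be the $N(0,2\nu)$ density. The probability of $T'_j<t<T'_{j+1}$ is the density of $T'_{j+1}$ at $t$ divided by $\lambda_j$. Thus
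$$
\omega_{ij}=(1-\theta_{ij})\mu_{ij}=\frac{Ef(S_{i+1}-S'_{j+1})}{\lambda_i+\lambda_j}\qquad(1\le i,j<n). \tag{12}
$$

Uniformly in $i$, $ES_{i+1}=\arccos(1-2i/n)+o(1)$ and $\operatorname{Var}S_{i+1}=o(1)$. For $U$ uniform on $(0,1)$, the variance of $\arccos(1-2U)$ is $\nu$. By Jensen's inequality, the numerators in (12) are at least $c$, and their average logarithm is at least $-\tfrac12\log(4\pi e\nu)-o(1)$.

For the denominators, use
$$
\log(x+y)\le\log2+\tfrac12\log(xy)+\tfrac18\log^2(x/y).
$$
The variable $\log\sqrt{U(1-U)}$ has mean $-1$ and variance $1-\pi^2/12$. The average of $\log(\lambda_i+\lambda_j)$ is therefore at most $\log(2n)-3/4-\pi^2/48+o(1)$. Consequently,
$$
4n\Big(\prod_{1\le i,j<n}\omega_{ij}\Big)^{1/n^2}\ge\frac{2e^{1/4+\pi^2/48}}{\sqrt{\pi(\pi^2-8)}}-o(1),
$$
and the constant on the right exceeds $1.301$. By (11), it remains to prove
$$
\log\det\Gamma\ge\sum_{1\le i,j<n}\log\omega_{ij}-O(n\log n). \tag{13}
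$$

We first show that $\Gamma\succeq cn^{-4}I$. For a unit vector $u$, the number $u^{\mathsf T}\Gamma u$ is the least mean squared error in approximating $u^{\mathsf T}X$ by a function of $T$ plus a function of $T'$. Choose $(i,j)$ with $|u_{ij}|\ge1/n$.

The event that $T_i$ is the only time of its sequence in $[0,1/n]$ has probability at least $c/n$. Indeed, with probability at least $c$, its adjacent gaps exceed $1/n$ and $S_i\le C$. Given the gaps, $T_1$ then falls in the required interval with probability at least $c/n$. The same holds independently for $T'_j$.

Condition on both events and on all other times. Then $T_i$ and $T'_j$ are independent. Their densities are within constant factors of the uniform density on $[0,1/n]$, because all rates are at most $n/2$. Also, $u^{\mathsf T}X$ equals $u_{ij}\mathbf 1\{T_i<T'_j\}$ plus a constant. For uniform times, this indicator has additive approximation error $1/12$. Hence $u^{\mathsf T}\Gamma u\ge cn^{-2}u_{ij}^2\ge cn^{-4}$.

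Now let $AX$ be the vector consisting of the $2n-1$ variables $X_{1j},X_{i1}$ and the variables $Z_{ij}/\sqrt{\omega_{ij}}$ for $1\le i,j<n$. The matrix $A$ is triangular, and
$$
\det\Gamma=\det(A\Gamma A^{\mathsf T})\prod_{1\le i,j<n}\omega_{ij}.
$$
Recursion (9) recovers $X$ through convex combinations, and $\omega_{ij}\le1$. Thus $\|A^{-1}\|_\infty\le2n$ and $\|A^{-1}\|_2\le2n^2$, which gives $A\Gamma A^{\mathsf T}\succeq cn^{-8}I$.

The block of $A\Gamma A^{\mathsf T}$ belonging to the normalized $Z_{ij}$ is $I-R$, where $R\succeq0$ is the covariance matrix of their main effects. Every $T'_j$ has density at most $C$, so
$$
E(H_{ij}\mid T)\le C/\lambda_j,\qquad E(H'_{ij}\mid T)\le C(T_{i+1}-T_i).
$$
It follows that $E\{E(Z_{ij}\mid T)^2\}\le C(\lambda_i+\lambda_j)^{-2}$, and likewise given $T'$. By (12),
$$
\operatorname{tr}R\le C\sum_{1\le i,j<n}(\lambda_i+\lambda_j)^{-1}=O(n).
$$
Each eigenvalue $r$ of $R$ lies in $[0,1-cn^{-8}]$, so $\log(1-r)\ge-Cr\log n$. Hence $\log\det(I-R)\ge-O(n\log n)$. The Schur complement of this block has order $2n-1$ and eigenvalues at least $cn^{-8}$, so its log determinant is also at least $-O(n\log n)$. This proves (13). ∎

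*Proof of Proposition 1.* Draw $N$ independent runs from $\xi$. By the Cauchy–Binet formula, their moment matrix has expected determinant
$$
\det M(\xi)\prod_{i=1}^p(1-i/N),
$$
and some outcome attains at least this value. The product is at least $(1-p/N)^p$. It is also at least $p!/(p+1)^p=\prod_{i=1}^p(1+1/i)^{-i}\ge e^{-p}$. ∎
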